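\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\bf The Nonconvex Dantzig Selector:\\ The Cost of Global $\ell_1-\alpha\ell_2$ Minimization and\\ the Approximation Threshold of Every Concave Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for the $\ell_1-\alpha\ell_2$ Dantzig selector are stated for a global minimizer, but the algorithms used to compute it are local. We determine the cost of the global problem. For every matrix with $n$ columns and all $0<\alpha,\eps\le1$, a feasible point within a factor $1+\eps$ of the minimum can be found with $O(n^{\kappa+1})$ linear programs, where $\kappa=\alpha^2(1+\eps)^4/(16\eps^2)$. If $\kappa\ge3$ and the strong exponential time hypothesis holds, no algorithm does this in time $O(n^{\kappa-1/2})$, even when all restricted isometry constants are arbitrarily small. More generally, we attach to each symmetric concave penalty $R$ an explicit number $\rho(R)\in[1,\infty]$. Under the exponential time hypothesis, it is exactly the threshold of the approximation factors attainable in polynomial time. It equals $1$ for every homogeneous Lipschitz penalty, and it is infinite for $\ell_p$, SCAD and MCP. The reduction is elementary and does not use the PCP theorem.
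\end{abstract}

\section{Introduction}\label{s1}

\subsection{Signal Recovery}

Let $\bm b=\bm A\bm x+\bm e$, where $\bm A\in\mathbb R^{m\times n}$ is known, $\bm x$ is sparse and $\bm e$ is noise. Given a function $R$ that promotes sparsity, one estimates $\bm x$ by solving
\begin{equation}\label{DS}
\min_{\bm z\in\mathcal P}R(\bm z),\qquad
\mathcal P=\{\bm z\in\mathbb R^n:\ \|\bm A^\top(\bm b-\bm A\bm z)\|_\infty\le\eta\}.
\end{equation}
We call this problem $R$-DS. For $R=\|\cdot\|_1$ it is the Dantzig selector of Cand\`es and Tao \cite{CT}, a linear program. Ge and Li \cite{GL} proposed the nonconvex choice
\begin{equation}
R_\alpha(\bm z)=\|\bm z\|_1-\alpha\|\bm z\|_2,\qquad 0<\alpha\le1,
\end{equation}
which had performed well on coherent matrices in \cite{YLHX,LY}. They bounded the error of a global minimizer under the restricted isometry property (RIP). In most of their experiments the method was more accurate than both the $\ell_1$ and the $\ell_p$ Dantzig selector.

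Those experiments use a local method, with no guarantee that its output is close to globally optimal. The same gap runs through the literature on $\ell_1-\ell_2$. The algorithms of \cite{YLHX,LY} are shown to approach stationary points, and recent recovery results such as \cite{HWY} assume a regularity condition on $\bm A$. Yet the penalty is of most interest for coherent matrices, where such conditions fail.

The known complexity results are negative. The $\ell_0$ problem is NP-hard \cite{Nat} and hard to approximate \cite{AK}. Minimizing $\ell_p$ is strongly NP-hard \cite{GJY}, and regression with a separable concave penalty is hard to approximate \cite{CYW}. The function $R_\alpha$ is not separable. Ouyang and Yates \cite{OY} proved that exact $\ell_1-\ell_2$ minimization is NP-hard, which leaves its approximability undecided. We therefore ask how close an efficient algorithm can come to the minimum in \eqref{DS}, and how the answer depends on $R$.

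\subsection{Contributions}

For $0<\alpha,\eps\le1$, put
\begin{equation}\label{kappa}
\kappa=\kappa(\alpha,\eps)=\frac{\alpha^2(1+\eps)^4}{16\,\eps^2}.
\end{equation}
Our results are as follows.
\begin{enumerate}
\item[(i)] $R_\alpha$-DS has a polynomial-time approximation scheme, with no assumption on $\bm A$. The factor $1+\eps$ costs $O(n^{\kappa+1})$ weighted $\ell_1$ problems, and sharp minimizers are found exactly (Theorem \ref{t:ptas}).
\item[(ii)] Under the strong exponential time hypothesis, the best possible exponent of $n$ is $\kappa+O(1)$, with an absolute additive constant. RIP does not lower it (Theorem \ref{t:l12}).
\item[(iii)] For every symmetric concave penalty that can be evaluated efficiently, we determine the exact threshold $\rho(R)$ of polynomial-time approximability under the exponential time hypothesis (Theorems \ref{t:lower} and \ref{t:general}). One method is optimal for all of them: guess a bounded number of large entries and apply $\ell_1$ to the rest.
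\item[(iv)] Every homogeneous Lipschitz penalty has $\rho(R)=1$. For a separable penalty, no polynomial-time algorithm has a better factor than the ordinary Dantzig selector (Theorem \ref{t:values}).
\end{enumerate}

The proofs adapt several known ideas. Enumerating sparse approximations of a dual vector is familiar from \cite{Bar,BH}, and Lemma \ref{l:head} is related to the norm inequality of \cite{CWX}. The grid in Theorem \ref{t:general} is that of \cite{PY}. Splitting a Boolean assignment into blocks to obtain a lower bound $n^k$ goes back to \cite{PW}. Codes were used to create gaps for parameterized set cover in \cite{KLM,KN}, and refuting boundedly many candidates with one constraint is in the spirit of \cite{Lin}. Those reductions bound the size of a cover. The new point here is a reduction that controls all best $j$-term approximation errors at once, for any prescribed signal magnitudes, and with an arbitrarily small loss. This is what gives exact thresholds.

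\subsection{Organization and Notations}

Section \ref{s2} contains the definitions. Section \ref{s3} proves the lower bound for all penalties, and Section \ref{s4} treats $\ell_1-\alpha\ell_2$. The matching algorithms are in Section \ref{s5}. Section \ref{s6} compares the common penalties, and Section \ref{s7} concludes.

We write $[[1,n]]=\{1,\dots,n\}$ and $\bm 1_r$ for the vector of $r$ ones. The vector $|\bm x|$ has entries $|x_i|$, and inequalities between vectors are entrywise. The vector $\bm x_{\max(j)}$ keeps $j$ entries of $\bm x$ of largest modulus, $\bm x_{-\max(j)}=\bm x-\bm x_{\max(j)}$, and
\[
\sigma_j(\bm x)=\|\bm x_{-\max(j)}\|_1,\qquad j\ge0 .
\]
Thus $\sigma_0(\bm x)=\|\bm x\|_1$. Vectors of different lengths are compared after padding with zeros. For matrices, $\|\cdot\|$ is the spectral norm. All input data, and $\alpha$, are rational.

\section{Preliminaries}\label{s2}

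\begin{definition}
A \emph{penalty} is a function $R\not\equiv0$ from the finitely supported real sequences to $[0,\infty)$ that vanishes at $\bm0$, is invariant under permutations and sign changes, and is concave on the nonnegative orthant.
\end{definition}

Examples are $R_\alpha$, $\|\cdot\|_0$, $\|\cdot\|_p^p$ and $\|\cdot\|_p$ for $0<p\le1$, SCAD, MCP, and the capped and transformed $\ell_1$ penalties. The next definition measures how well $\sigma_0,\dots,\sigma_k$ determine $R$.

\begin{definition}
For $k\ge0$, let $\rho_k(R)$ be the least real $\gamma\ge1$ such that
\[
\sigma_j(\bm y)\le\sigma_j(\bm x)\ \text{ for } 0\le j\le k
\quad\Longrightarrow\quad R(\bm y)\le\gamma R(\bm x),
\]
and let $\rho_k(R)=\infty$ if there is none. These numbers do not increase with $k$. Put $\rho(R)=\lim_{k\to\infty}\rho_k(R)$.
\end{definition}

The set $\mathcal P$ is never empty, since it contains the least squares solutions. A \emph{$\gamma$-approximation} for $R$-DS is an algorithm that returns $\hat{\bm x}\in\mathcal P$ with $R(\hat{\bm x})\le\gamma R(\bm z)$ for all $\bm z\in\mathcal P$. Running times written in terms of $n$ refer to inputs with $m\le n$ and entries of $O(\log n)$ bits. We call $\bm A$ \emph{$\delta$-isometric} if $\|\bm A^\top\bm A-\bm I\|\le\delta$. Its restricted isometry constants of all orders are then at most $\delta$.

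The lower bounds use standard hypotheses on Boolean formulas with $\nu$ variables \cite{IP,Din,MR}.
\begin{description}
\item[ETH.] There is $c_0>0$ such that $3$-SAT cannot be solved in time $O(2^{c_0\nu})$.
\item[SETH.] For every $c_0<1$ there is $q$ such that $q$-SAT cannot be solved in time $O(2^{c_0\nu})$.
\item[Gap-ETH.] There are $c_0,c_1\in(0,1)$ and $c_2>0$ with the following property. For $3$-CNF formulas with at most $c_2\nu$ clauses, time $O(2^{c_0\nu})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates more than a fraction $c_1$ of the clauses.
\end{description}
Gap-ETH is needed only in Theorem \ref{t:l12}(b).

\begin{lemma}\label{l:basic}
Let $R$ be a penalty.
\begin{enumerate}
\item[(a)] $R$ is nondecreasing in each $|x_i|$, and $R(t\bm x)\le tR(\bm x)$ for $t\ge1$.
\item[(b)] If $\sigma_j(\bm y)\le\sigma_j(\bm z)$ for all $j\ge0$, then $R(\bm y)\le R(\bm z)$.
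\end{enumerate}
\end{lemma}

\begin{proof}
A nonnegative concave function on a half-line is nondecreasing. The second claim in (a) follows from concavity and $R(\bm0)=0$.

Part (b) is standard in the theory of majorization \cite{MOA}. Take $\bm y,\bm z$ nonnegative and nonincreasing. Choose $c\ge0$ such that $u_i=\min\{z_i,c\}$ satisfies $\|\bm u\|_1=\|\bm y\|_1$, and let $J$ be the number of entries of $\bm z$ above $c$. Then $\sigma_j(\bm u)\ge\sigma_j(\bm y)$ for $j=0$ and for $j\ge J$. This also holds for $0<j<J$, because there $\sigma_j(\bm u)$ is affine in $j$ and $\sigma_j(\bm y)$ is convex. So $\bm u$ is majorized by $\bm y$, and is therefore a convex combination of permutations of $\bm y$. Hence $R(\bm z)\ge R(\bm u)\ge R(\bm y)$.
\end{proof}

\section{Lower Bound for Every Penalty Under RIP}\label{s3}

\subsection{Auxiliary Lemmas}

In this subsection all parameters other than the formula are fixed, and the implied constants may depend on them. The first lemma is the combinatorial core of the reduction.

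\begin{lemma}\label{l:cover}
Fix integers $q,M\ge1$ and $K>k\ge0$. From a $q$-CNF formula $\Phi$ with $\nu$ variables one can construct, in time $2^{\nu/(k+1)}\nu^{O(1)}$, a set $\Sigma$ of size $\Theta(2^{\nu/(k+1)})$ and a family $\mathcal T$ of $\nu^{O(1)}$ subsets of $\Omega=[[1,K]]\times\Sigma$ with the following properties.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, there are $u^1,\dots,u^K\in\Sigma$ such that each $T\in\mathcal T$ contains at most $k$ of the points $(i,u^i)$.
\item[(b)] If $\Phi$ is unsatisfiable, each $S\subseteq\Omega$ with $|S|\le M$ is contained in some $T\in\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a field with $2^f\ge K$ elements, and fix distinct $\beta_1,\dots,\beta_K\in\mathbb F$. After adding $O(1)$ unused variables, $\nu=(k+1)f\ell$ for an integer $\ell$. Split the variables into $\ell$ blocks of $(k+1)f$ bits, and read each block as a polynomial of degree at most $k$ over $\mathbb F$. An assignment is then a tuple $v=(v_1,\dots,v_\ell)$ of such polynomials. Put $\Sigma=\mathbb F^\ell$ and
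\[
v(\beta_i)=(v_1(\beta_i),\dots,v_\ell(\beta_i))\in\Sigma,\qquad
C(v)=\{(i,v(\beta_i)):i\in[[1,K]]\}.
\]

For $I\subseteq[[1,\ell]]$ with $|I|\le q2^M$ and for $B\subseteq[[1,K]]\times\mathbb F^I$, let
\[
T(I,B)=\{(i,u)\in\Omega:\ (i,u_I)\in B\}.
\]
The number $|C(v)\cap T(I,B)|$ depends only on the partial assignment $v_I=(v_t)_{t\in I}$. We put $T(I,B)$ in $\mathcal T$ if every $v_I$ for which this number exceeds $k$ falsifies a clause whose variables all lie in the blocks of $I$. There are $\nu^{O(1)}$ sets $I$ and $\nu^{O(1)}$ distinct clauses. For each $I$ there are $O(1)$ choices of $B$ and of $v_I$. This gives the bounds on size and time.

If $v$ satisfies $\Phi$, then $|C(v)\cap T|\le k$ for all $T\in\mathcal T$ by construction. This proves (a).

Now let $\Phi$ be unsatisfiable and $|S|\le M$. Consider the subsets $U\subseteq S$ that consist of $k+1$ points with distinct first coordinates. There are at most $2^M$ of them. By interpolation, each determines a unique assignment $v^U$ with $U\subseteq C(v^U)$. For each $U$ choose a clause falsified by $v^U$. Let $I$ consist of all blocks that meet a chosen clause, so that $|I|\le q2^M$, and put $B=\{(i,u_I):(i,u)\in S\}$. Clearly $S\subseteq T(I,B)$.

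Suppose that $|C(v)\cap T(I,B)|>k$. Then there are $k+1$ points $(i,u)\in S$, with distinct $i$, such that $v(\beta_i)_I=u_I$. They form one of the sets $U$. For $t\in I$, the polynomials $v_t$ and $v_t^U$ agree at $k+1$ points and hence are equal. So $v_I$ falsifies the clause chosen for $U$. Thus $T(I,B)\in\mathcal T$, which proves (b).
\end{proof}

Next we encode this family in the Dantzig constraint of an almost orthogonal matrix.

\begin{lemma}\label{l:gap}
Fix $q,M,k,K$ as in Lemma \ref{l:cover}, rational $\theta,\delta\in(0,1)$, and a rational vector $\bm a$ with $a_1\ge\dots\ge a_K>0$. From a $q$-CNF formula $\Phi$ with $\nu$ variables one can construct an input $(\bm A,\bm b,\eta)$ in which $\bm A$ is $n\times n$ and $\delta$-isometric, $n=2^{\nu/(k+1)}\nu^{O(1)}$, and all entries have $O(\log n)$ bits. The construction takes time $n^{2+o(1)}$ and has the following properties.
\begin{enumerate}
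\item[(a)] If $\Phi$ is satisfiable, $\mathcal P$ contains a vector whose nonzero entries are $a_1,\dots,a_K$.
\item[(b)] If $\Phi$ is unsatisfiable, every $\bm z\in\mathcal P$ satisfies
\begin{equation}\label{no}
\sigma_j(\bm z)\ge(1-\theta)\,\sigma_{\min\{j,k\}}(\bm a),\qquad 0\le j\le M .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Omega$ and $\mathcal T$ from Lemma \ref{l:cover}. For $\bm x\in\mathbb R^\Omega$, write $\bm E\bm x\ge\bm d$ for the system
\begin{equation}\label{system}
\sum_{u\in\Sigma}x_{(i,u)}\ge a_i\quad(1\le i\le K),\qquad
\sum_{\omega\notin T}x_\omega\ge\sigma_k(\bm a)\quad(T\in\mathcal T).
\end{equation}
The matrix $\bm E$ has entries in $\{0,1\}$ and $H=\nu^{O(1)}$ rows. Since $K>k$, every entry of $\bm d$ is at least $a_K$. Put
\[
D=\frac{2\|\bm a\|_1}{\theta a_K},\qquad
r=2M+\Big\lceil\frac{9D^2H|\Omega|}{\delta^2}\Big\rceil,\qquad
\eta=2\|\bm a\|_1 .
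\]
Let $\bm W$ consist of $r$ stacked copies of $(D/r)\bm E$, and let $\bm g$ consist of $r$ stacked copies of $(D/r)\bm d$. With $\bm p=\bm g+\eta\bm 1_{rH}$, define
\[
\bm A=\begin{pmatrix}\bm I&\bm O\\ \bm W&\bm I\end{pmatrix},\qquad
\bm b=\begin{pmatrix}-\bm W^\top\bm p\\ \bm p\end{pmatrix}.
\]
Then $n=|\Omega|+rH$, and the claims on size and time follow. Bounding the spectral norm by the Frobenius norm gives $\|\bm W\|^2\le D^2H|\Omega|/r\le\delta^2/9$. Hence $\|\bm A^\top\bm A-\bm I\|\le2\|\bm W\|+\|\bm W\|^2\le\delta$.

For $\bm z=(\bm x,\bm w)$ we have $\bm A^\top\bm b=(\bm0,\bm p)$ and $\bm A^\top\bm A\bm z=(\bm x+\bm W^\top(\bm W\bm x+\bm w),\ \bm W\bm x+\bm w)$. Thus $\bm z\in\mathcal P$ if and only if
\begin{equation}\label{feas}
\|\bm x+\bm W^\top(\bm W\bm x+\bm w)\|_\infty\le\eta,\qquad
\bm g\le\bm W\bm x+\bm w\le\bm g+2\eta\bm 1_{rH}.
\end{equation}

(a) Take $u^1,\dots,u^K$ from Lemma \ref{l:cover}(a). Let $x_{(i,u^i)}=a_i$, and let all other entries of $\bm z=(\bm x,\bm w)$ vanish. Then \eqref{system} holds, so $\bm W\bm x\ge\bm g$. The remaining inequalities in \eqref{feas} follow from $\|\bm A^\top\bm A\bm z\|_\infty\le2\|\bm a\|_2\le\eta$.

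(b) Let $\bm z=(\bm x,\bm w)\in\mathcal P$. We distinguish two cases.

\textbf{Case I:} $\bm E\bm x\ge(1-\theta)\bm d$. Let $S\subseteq\Omega$ have at most $j$ points. If $j\le k$, then $S$ meets at most $j$ of the sets $\{i\}\times\Sigma$. Summing over the others gives $\sum_{\omega\notin S}|x_\omega|\ge(1-\theta)\sigma_j(\bm a)$. If $k<j\le M$, then $S\subseteq T$ for some $T\in\mathcal T$, and
\[
\sum_{\omega\notin S}|x_\omega|\ge\sum_{\omega\notin T}x_\omega\ge(1-\theta)\sigma_k(\bm a).
\]
Since $\sigma_j(\bm z)\ge\sigma_j(\bm x)$, we obtain \eqref{no}.

\textbf{Case II:} some entry of $\bm E\bm x$ is below the corresponding entry of $(1-\theta)\bm d$. That inequality of \eqref{system} fails by more than $\theta a_K$. By \eqref{feas}, at least $r$ entries of $\bm w$ exceed $D\theta a_K/r=2\|\bm a\|_1/r$. As $r\ge2M$, this gives $\sigma_M(\bm z)\ge\|\bm a\|_1$, and \eqref{no} holds again.
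\end{proof}

\subsection{Main Result for General Penalties}

\begin{theorem}\label{t:lower}
Let $R$ be a penalty, $\gamma\ge1$ and $\delta>0$. The following statements hold even if $\bm A$ is required to be $\delta$-isometric.
\begin{enumerate}
\item[(a)] Assume SETH. If $k\ge2$ and $\gamma<\rho_k(R)$, then $R$-DS has no $\gamma$-approximation running in time $O(n^c)$ with $c<k+1$.
\item[(b)] Assume ETH. If $\gamma<\rho(R)$, then $R$-DS has no polynomial-time $\gamma$-approximation.
\end{enumerate}
\end{theorem}

\begin{remark}
For small $\delta$ the matrices satisfy the RIP condition of \cite[Theorem 2]{GL}. The theorem concerns the cost of computing the estimator, and not that of attaining its error bound. In the hard instances $\eta$ is comparable to the size of the signal.
\end{remark}

\begin{proof}
Let $\gamma<\rho_k(R)$, and suppose that a $\gamma$-approximation runs in time $O(n^c)$. There are $\bm a$ and $\bm y$ with $\sigma_j(\bm y)\le\sigma_j(\bm a)$ for $j\le k$ and $R(\bm y)>\gamma R(\bm a)$. By Lemma \ref{l:basic}(a), slightly enlarging the nonzero moduli of $\bm a$ preserves both properties. So we may assume that $\bm a$ is rational with $a_1\ge\dots\ge a_K>0$. We have $K>k$, since otherwise Lemma \ref{l:basic}(b) would give $R(\bm y)\le R(\bm a)$. Put $M=\|\bm y\|_0$, and choose a rational $\theta>0$ with $(1-2\theta)R(\bm y)>\gamma R(\bm a)$. None of these choices depends on a formula.

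Given a $q$-CNF formula $\Phi$, build the input of Lemma \ref{l:gap}, and let $\hat{\bm x}$ be the output of the algorithm. If $\Phi$ is unsatisfiable, $\hat{\bm x}$ satisfies \eqref{no}. If $\Phi$ is satisfiable, then $R(\hat{\bm x})\le\gamma R(\bm a)$, and we claim that
\begin{equation}\label{yes}
\sigma_j(\hat{\bm x})<(1-2\theta)\,\sigma_{\min\{j,k\}}(\bm a)\quad\text{for some } j\le M .
\end{equation}
Indeed, $\sigma_j(\bm y)\le\sigma_{\min\{j,k\}}(\bm a)$ for all $j$, and $\sigma_j(\bm y)=0$ for $j>M$. If \eqref{yes} failed, we would have $\sigma_j(\hat{\bm x})\ge\sigma_j((1-2\theta)\bm y)$ for all $j$. Lemma \ref{l:basic} would then give $R(\hat{\bm x})\ge(1-2\theta)R(\bm y)>\gamma R(\bm a)$, a contradiction.

The bounds in \eqref{no} and \eqref{yes} differ by at least the constant $\theta a_K$. So the two cases can be told apart in time nearly linear in the length of $\hat{\bm x}$. For every fixed $q$, we have solved $q$-SAT in time
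\[
n^{\max\{c,2\}+o(1)}=2^{(\max\{c,2\}/(k+1)+o(1))\nu}.
\]
In (a), the coefficient $\max\{c,2\}/(k+1)$ is less than $1$ and independent of $q$, which contradicts SETH. In (b), we have $\gamma<\rho_k(R)$ for every $k$. Taking $q=3$ and $k$ large contradicts ETH.
\end{proof}

\section{Lower Bounds for $\ell_1-\alpha\ell_2$}\label{s4}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{l:rho}
For $k\ge1$, one has $\rho_k(R_\alpha)\ge1+\alpha/(4\sqrt k-2\alpha)$.
\end{lemma}

\begin{proof}
Take $\bm x=\bm 1_{4k}$ and $\bm y=(\bm 1_k,(3k/r)\bm 1_r)$ with $r\ge3k$. Then $\sigma_j(\bm y)=\sigma_j(\bm x)=4k-j$ for $j\le k$. Moreover $R_\alpha(\bm x)=4k-2\alpha\sqrt k$, and $R_\alpha(\bm y)\to4k-\alpha\sqrt k$ as $r\to\infty$.
\end{proof}

The second lemma is used for equality constraints.

\begin{lemma}\label{l:round}
Let $\bm z=(\bm z^1,\dots,\bm z^K)$, where the entries of each block $\bm z^i$ sum to $1$. Suppose that $R_\alpha(\bm z)\le K-(1-\zeta)\alpha\sqrt K$ with $0<\zeta<1$. Then all but at most $16\zeta K$ blocks are at $\ell_1$ distance less than $1/2$ from a standard basis vector.
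\end{lemma}

\begin{proof}
Let $\lambda_i$ be the $\ell_1$ norm of the negative part of $\bm z^i$, and let $\bm p^i$ be its positive part divided by $1+\lambda_i$. Then $\bm p^i$ is a probability vector, $\|\bm z^i-\bm p^i\|_1=2\lambda_i$ and $\|\bm z^i-\bm p^i\|_2\le\sqrt2\lambda_i$. With $\bm p=(\bm p^1,\dots,\bm p^K)$, it follows that
\[
R_\alpha(\bm z)\ge K+(2-\sqrt2)\sum_i\lambda_i-\alpha\|\bm p\|_2 .
\]
Since $\|\bm p\|_2\le\sqrt K$, the hypothesis gives $\sum_i\lambda_i\le2\zeta K$. It also gives $\sum_i\|\bm p^i\|_\infty\ge\|\bm p\|_2^2\ge(1-2\zeta)K$. The distance from $\bm z^i$ to the nearest basis vector is at most $2\lambda_i+2(1-\|\bm p^i\|_\infty)$. These distances sum to at most $8\zeta K$, and the claim follows.
\end{proof}

\subsection{Main Result for $\ell_1-\alpha\ell_2$}

\begin{theorem}\label{t:l12}
Let $0<\alpha,\eps\le1$, and let $\kappa$ be given by \eqref{kappa}.
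\begin{enumerate}
\item[(a)] Assume SETH, and let $\kappa\ge3$ and $\delta>0$. Then $R_\alpha$-DS has no $(1+\eps)$-approximation running in time $O(n^{\kappa-1/2})$, even for $\delta$-isometric matrices.
\item[(b)] Assume Gap-ETH. There is an absolute constant $c>0$ such that, for $\eps\le c\alpha$, the problem $\min\{R_\alpha(\bm z):\bm A\bm z=\bm b\}$ has no $(1+\eps)$-approximation running in time $O(n^{c\alpha^2/\eps^2})$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a consistent system, the problem in (b) is \eqref{DS} with $\eta=0$. So the order $\alpha^2/\eps^2$ of the exponent is also correct for the noiseless model of \cite{YLHX}.
\end{remark}

\begin{proof}
(a) Put $\kappa'=\alpha^2(1+2\eps)^2/(16\eps^2)$. Then $\kappa-\kappa'=\alpha^2(2+4\eps+\eps^2)/16\le7/16$. The integer $k=\lceil\kappa'\rceil-1$ satisfies $2\le k<\kappa'$ and $k+1>\kappa-1/2$. The inequality $k<\kappa'$ says that $4\sqrt k-2\alpha<\alpha/\eps$. Hence $\rho_k(R_\alpha)>1+\eps$ by Lemma \ref{l:rho}, and Theorem \ref{t:lower}(a) applies.

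(b) Take $c_0,c_1,c_2$ from Gap-ETH, and put $\zeta=c_1/32$ and $K=\lfloor(\zeta\alpha/\eps)^2\rfloor$. For $c\le\zeta$ we have $K\ge(\zeta\alpha/\eps)^2/2$. Formulas with fewer than $K$ clauses are decided directly. Otherwise split the clauses into $K$ groups, each containing at most a fraction $2/K$ of them.

Introduce an unknown $z^i_u$ for every assignment $u$ of the variables in group $i$ that satisfies that group. Require $\sum_uz^i_u=1$ for each $i$. For each Boolean variable $t$, require that $\sum_{u:u_t=1}z^i_u$ has the same value in all groups containing $t$. After padding with zero columns there are $n=K\lceil2^{6c_2\nu/K}\rceil$ unknowns and $O(K\nu)$ equations. The padded coordinates can be discarded from any solution without increasing $R_\alpha$. If the system is inconsistent, the formula is unsatisfiable. Otherwise run the approximation algorithm, and round the common values to $\{0,1\}$ to obtain an assignment.

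Suppose the formula is satisfiable. Then the minimum is at most $K-\alpha\sqrt K$. Since $\eps K\le\zeta\alpha\sqrt K$, the output satisfies the hypothesis of Lemma \ref{l:round}. If block $i$ is at distance less than $1/2$ from the basis vector of $u$, the rounded assignment agrees with $u$ and satisfies group $i$. So it violates at most a fraction $16\zeta K\cdot2/K=c_1$ of the clauses. Counting the violated clauses therefore decides the gap problem. As $c\alpha^2/\eps^2\ge1$, the total time is
\[
n^{c\alpha^2/\eps^2+o(1)}\le2^{(12c\,c_2/\zeta^2+o(1))\nu}.
\]
This contradicts Gap-ETH if $c<c_0\zeta^2/(12c_2)$.
\end{proof}

\section{Optimal Algorithms}\label{s5}

\subsection{Auxiliary Lemmas}

For integers $k,Q\ge1$, let $\mathcal U_{k,Q}$ be the set of nonnegative $k$-sparse vectors $\bm u\in Q^{-1}\mathbb Z^n$ with $\|\bm u\|_2\le1$. It has at most $(nQ+1)^k$ elements. For $\bm u\ge\bm0$ with $\|\bm u\|_2\le1$, define the weighted $\ell_1$ seminorm
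\[
N_{\bm u}(\bm z)=\sum_{i=1}^n(1-\alpha u_i)|z_i| .
\]
By the Cauchy--Schwarz inequality, $N_{\bm u}\ge R_\alpha$.

\begin{lemma}\label{l:head}
If the integer $k$ is at least $\kappa(\alpha,\eps)$, then $\|\bm x\|_1-\alpha\|\bm x_{\max(k)}\|_2\le(1+\eps)R_\alpha(\bm x)$ for every $\bm x$.
\end{lemma}

\begin{proof}
The claim is clear if $\bm x$ is $k$-sparse. Otherwise scale $\bm x$ so that its $k$-th largest modulus is $1$, and put $\tau=\sqrt{k+\sigma_k(\bm x)}$. Then $\|\bm x_{-\max(k)}\|_2^2\le\sigma_k(\bm x)$ and $\|\bm x_{\max(k)}\|_2\ge\sqrt k$. The function $h\mapsto\sqrt{h^2+\sigma_k(\bm x)}-h$ is decreasing, so
\[
\|\bm x\|_2-\|\bm x_{\max(k)}\|_2\le\tau-\sqrt k .
\]
Lowering the $k$ largest moduli to $1$ does not increase $R_\alpha$, so $R_\alpha(\bm x)\ge\tau^2-\alpha\tau$. It remains to check that $\alpha(\tau-\sqrt k)\le\eps(\tau^2-\alpha\tau)$, that is,
\[
\eps\tau^2-(1+\eps)\alpha\tau+\alpha\sqrt k\ge0 .
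\]
The discriminant is $(1+\eps)^2\alpha^2-4\eps\alpha\sqrt k$, which is nonpositive exactly when $k\ge\kappa$.
\end{proof}

For $\alpha=1$ the penalty vanishes on the coordinate axes. A rounding error that is small relative to $\|\bm x\|_1$ is then not sufficient, and vectors near the axes need separate treatment.

\begin{lemma}\label{l:net}
Let $k\ge\kappa(\alpha,\eps)$, $0<\beta\le1$ and $Q\ge4/\beta^2$. Then, for every $\bm x\in\mathbb R^n$,
\[
R_\alpha(\bm x)\le\min_{\bm u\in\mathcal U_{k,Q}}N_{\bm u}(\bm x)\le(1+\eps+\beta)R_\alpha(\bm x).
\]
\end{lemma}

\begin{proof}
Let $\bm x\ne\bm0$, $h=\|\bm x\|_\infty$ and $t=\sigma_1(\bm x)$. Then $R_\alpha(\bm x)\ge h+t-\sqrt{h^2+ht}\ge t/2$.

If $t\le\beta h$, let $\bm u$ be the basis vector of an entry of largest modulus. Then
\[
N_{\bm u}(\bm x)-R_\alpha(\bm x)=\alpha(\|\bm x\|_2-h)\le\frac{t^2}{2h}\le\beta R_\alpha(\bm x).
\]
If $t>\beta h$, then $\|\bm x\|_1\le2t/\beta\le4R_\alpha(\bm x)/\beta$. Obtain $\bm u$ by rounding the entries of $|\bm x_{\max(k)}|/\|\bm x_{\max(k)}\|_2$ down to multiples of $1/Q$. By Lemma \ref{l:head},
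\[
N_{\bm u}(\bm x)\le\|\bm x\|_1-\alpha\|\bm x_{\max(k)}\|_2+\|\bm x\|_1/Q\le(1+\eps+\beta)R_\alpha(\bm x).\qedhere
\]
\end{proof}

\subsection{Algorithm for $\ell_1-\alpha\ell_2$}

\noindent\rule{\textwidth}{1pt}\\
\centerline{\bf Algorithm 1: Global approximation of $R_\alpha$-DS}
{\bf Input:} $\bm A,\bm b,\eta,\alpha$ and integers $k,Q\ge1$.\\
{\bf Step 1:} For each $\bm u\in\mathcal U_{k,Q}$, find a minimizer $\bm x^{\bm u}$ of $N_{\bm u}$ on $\mathcal P$ by linear programming.\\
{\bf Step 2:} Let $\hat{\bm x}$ be a candidate $\bm x^{\bm u}$ with the least value of $R_\alpha$.\\
{\bf Output:} $\hat{\bm x}$.\\
\rule{\textwidth}{1pt}

\begin{theorem}\label{t:ptas}
Let $0<\alpha\le1$, and let $\bm A$, $\bm b$ and $\eta\ge0$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $0<\eps\le1$ and $k=\lfloor\kappa\rfloor+1$. For some $Q$ depending only on $\alpha$ and $\eps$, Algorithm 1 is a $(1+\eps)$-approximation. It solves $O_{\alpha,\eps}(n^{\kappa+1})$ linear programs.
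\item[(b)] Let $\mu>0$, $Q=\lceil\alpha/\mu\rceil$ and $k=Q^2$. Suppose that $\bm x\in\mathcal P$ satisfies
\begin{equation}\label{sharp}
R_\alpha(\bm z)-R_\alpha(\bm x)\ge\mu\|\bm z-\bm x\|_1
\end{equation}
for all $\bm z\in\mathcal P$ near $\bm x$. Then $\bm x$ is one of the candidates. If \eqref{sharp} holds on all of $\mathcal P$, then $\hat{\bm x}=\bm x$.
\end{enumerate}
\end{theorem}

\begin{remark}
Linear programming takes polynomial time with an absolute exponent. So Theorems \ref{t:l12}(a) and \ref{t:ptas}(a) show that, under SETH, the optimal running time is $n^{\kappa+O(1)}$. For $\alpha=1$ and $\eps=0.2,\,0.1,\,0.01$, the value of $\kappa$ is about $3.2,\,9.2,\,650$.
\end{remark}

\begin{remark}
Lemma \ref{l:net} does not involve $\mathcal P$. The same list of weights gives the factor $1+\eps$ for $\lambda R_\alpha+G$, where $\lambda>0$ and $G$ is any convex function with values in $[0,\infty]$, with convex programs in place of linear ones. This covers the $\ell_1$, $\ell_2$ and $\ell_\infty$ data fits and the penalized model solved in \cite{GL}.
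\end{remark}

\begin{remark}
Let $\bm x\in\mathcal P$. From $N_{\bm u}(\bm x^{\bm u})\le N_{\bm u}(\bm x)$ we get $\|\hat{\bm x}\|_1\le\|\bm x\|_1+\alpha\|\hat{\bm x}-\bm x\|_2$. This yields the cone inequalities of \cite[Lemma 1]{GL}, which are the only use of minimality in the proof of \cite[Theorem 2]{GL}. That error bound therefore holds for $\hat{\bm x}$, with no term in $\eps$.
\end{remark}

\begin{proof}
(a) Since $k>\kappa(\alpha,\eps)$, there is $\eps'\in(0,\eps)$ with $k\ge\kappa(\alpha,\eps')$. Put $\beta=\eps-\eps'$ and $Q=\lceil4/\beta^2\rceil$. Given $\bm z\in\mathcal P$, Lemma \ref{l:net} provides $\bm u\in\mathcal U_{k,Q}$ such that
\[
R_\alpha(\hat{\bm x})\le R_\alpha(\bm x^{\bm u})\le N_{\bm u}(\bm x^{\bm u})\le N_{\bm u}(\bm z)\le(1+\eps)R_\alpha(\bm z).
\]

(b) If $\bm x=\bm0$, take $\bm u=\bm0$. Otherwise put $\bm v=|\bm x|/\|\bm x\|_2$, and obtain $\bm u$ by rounding its entries down to multiples of $1/Q$. Then $\bm u$ has at most $Q^2$ nonzero entries, so $\bm u\in\mathcal U_{k,Q}$. Also $\alpha\|\bm u-\bm v\|_\infty<\mu$. Since $N_{\bm v}\ge R_\alpha$ with equality at $\bm x$, \eqref{sharp} gives
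\[
N_{\bm u}(\bm z)-N_{\bm u}(\bm x)\ge(\mu-\alpha\|\bm u-\bm v\|_\infty)\|\bm z-\bm x\|_1>0
\]
for all $\bm z\in\mathcal P\setminus\{\bm x\}$ near $\bm x$. By convexity, $\bm x$ is the unique minimizer of $N_{\bm u}$ on $\mathcal P$, so $\bm x^{\bm u}=\bm x$. The last claim follows from Step 2.
\end{proof}

\subsection{Algorithm for General Penalties}

\begin{theorem}\label{t:general}
Let $R$ be a penalty that can be evaluated on rational vectors, to any fixed relative accuracy, in polynomial time. Then $R$-DS has a polynomial-time $\gamma$-approximation for every $\gamma>\rho(R)$. Consequently, under ETH,
\[
\inf\{\gamma\ge1:\ R\text{-DS has a polynomial-time $\gamma$-approximation}\}=\rho(R),
\]
where the infimum of the empty set is $\infty$.
\end{theorem}

\begin{proof}
Choose $k$ and a rational $\beta>0$ with $(1+\beta)^2\rho_k(R)\le\gamma$. By adding zero columns we may assume $n\ge k$.

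Every point in the intersection of $\mathcal P$ with a closed orthant is a convex combination of the vertices of that intersection plus a vector of the orthant. By concavity and monotonicity, $R$ attains its minimum on $\mathcal P$ at such a vertex $\bm x^*$. Vertices of rational polyhedra have polynomial encoding length \cite{Sch}. So the nonzero moduli of $\bm x^*$ lie in $[2^{-L},2^L]$, for a known $L$ that is polynomial in the input length. Let $\Gamma$ consist of $0$ and all numbers $2^{-L}(1+\beta)^i$, $i\ge0$, that do not exceed $(1+\beta)n2^L$.

For each sequence of distinct indices $i_1,\dots,i_k$ and each $(\tau_0,\dots,\tau_k)\in\Gamma^{k+1}$, use linear programming to look for $\bm y\in\mathcal P$ with
\[
\sum_{i\notin\{i_1,\dots,i_j\}}|y_i|\le\tau_j,\qquad 0\le j\le k .
\]
There are at most $n^k|\Gamma|^{k+1}$ such problems. In one of them, the indices list the $k$ largest moduli of $\bm x^*$ in order, and $\sigma_j(\bm x^*)\le\tau_j\le(1+\beta)\sigma_j(\bm x^*)$ for all $j$. That problem is feasible, and its solution satisfies $\sigma_j(\bm y)\le\sigma_j((1+\beta)\bm x^*)$ for $j\le k$. Hence $R(\bm y)\le(1+\beta)\rho_k(R)R(\bm x^*)$. Return a solution whose penalty is within a factor $1+\beta$ of the least one found. The formula for the infimum now follows from Theorem \ref{t:lower}(b).
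\end{proof}

\section{Comparison of Penalties}\label{s6}

We call $R$ \emph{homogeneous} if $R(t\bm x)=tR(\bm x)$ for $t\ge0$. We call it \emph{Lipschitz} if $|R(\bm x)-R(\bm y)|\le C\|\bm x-\bm y\|_1$, with $C$ independent of the dimension.

\begin{theorem}\label{t:values}
Let $R$ be a penalty.
\begin{enumerate}
\item[(a)] If $R$ is homogeneous and Lipschitz, then $\rho(R)=1$.
\item[(b)] If $R$ is homogeneous and $\sup_rR(\bm 1_r)/r=\infty$, then $\rho(R)=\infty$.
\item[(c)] If $R(\bm x)=\sum_i\phi(|x_i|)$, then $\rho_k(R)=\phi_0/\phi_\infty\in[1,\infty]$ for every $k\ge0$. Here $\phi_0$ and $\phi_\infty$ are the limits of $\phi(t)/t$ as $t\to0+$ and $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The ordinary Dantzig selector minimizes $\sigma_0$, so it is a $\rho_0(R)$-approximation for every $R$. By (c), under ETH it has the best worst-case factor of any polynomial-time algorithm for each separable penalty. Table \ref{tab} lists examples. Neither hypothesis in (a) can be dropped, since $\|\cdot\|_p$ is homogeneous and SCAD is Lipschitz.
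\end{remark}

\begin{table}[ht]
\centering
\caption{Polynomial-time approximation thresholds for \eqref{DS} under ETH.}\label{tab}
\medskip
\begin{tabular}{l|c}\hline
Penalty & $\rho(R)$\\ \hline
$\|\bm x\|_1-\alpha\|\bm x\|_q$, $\ 0<\alpha\le1$, $\ 1<q\le\infty$ & $1$\\
$\sigma_t(\bm x)$ and truncated $\ell_{1-2}$ \cite{MLH}, with a fixed truncation order $t$ & $1$\\
$\sum_i\big(\theta|x_i|+(1-\theta)\min\{|x_i|,1\}\big)$, $\ 0<\theta<1$ & $1/\theta$\\
SCAD, MCP, capped $\ell_1$, transformed $\ell_1$ & $\infty$\\
$\|\bm x\|_0$, $\ \|\bm x\|_p^p$, $\ \|\bm x\|_p$, $\ 0<p<1$ & $\infty$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
(a) Let $\mathcal W$ be the set of nondecreasing sequences $\bm w\in[0,C]^{\mathbb N}$ such that $R(\bm z)\le\langle\bm w,|\bm z|\rangle$ for all finitely supported $\bm z$. It is compact in the product topology.

We first show that each nonnegative nonincreasing $\bm x$ satisfies $R(\bm x)=\langle\bm w,\bm x\rangle$ for some $\bm w\in\mathcal W$. For large $n$, choose $\bm x^n\in\mathbb R^n$ with positive, strictly decreasing entries and $\|\bm x^n-\bm x\|_1\le1/n$, at which the restriction of $R$ to $\mathbb R^n$ is differentiable. The gradient $\bm w^n$ at this point lies in $[0,C]^n$. By concavity and homogeneity, $R(\bm z)\le\langle\bm w^n,|\bm z|\rangle$ on $\mathbb R^n$, with equality at $\bm x^n$. Applying this to the permutations of $\bm x^n$ shows that $\bm w^n$ is nondecreasing. A coordinatewise limit of a subsequence is the required $\bm w$.

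Fix $\eps>0$. Each $\bm w\in\mathcal W$ has a limit $w_\infty$, which is positive because $R\not\equiv0$. Choose $j=j(\bm w)$ with $(1+\eps)w_j>w_\infty$, and put
\[
\bm w^\circ=(w_1,\dots,w_{j-1},w_\infty,w_\infty,\dots)\ge\bm w .
\]
Let $O_{\bm w}$ consist of those $\bm v\in\mathcal W$ that satisfy $(1+\eps)v_i>w_i^\circ$ for all $i\le j$ with $w_i^\circ>0$. This set is open in $\mathcal W$ and contains $\bm w$. Its elements are nondecreasing, so they satisfy $\bm w^\circ\le(1+\eps)\bm v$. Take a finite subcover of $\mathcal W$ by such sets, and let $k$ be the largest $j(\bm w)$ that occurs in it.

Let $\bm x,\bm y$ be nonnegative and nonincreasing, with $\sigma_i(\bm y)\le\sigma_i(\bm x)$ for $i\le k$. Write $R(\bm x)=\langle\bm v,\bm x\rangle$ with $\bm v\in\mathcal W$, and let $O_{\bm w}$ be a member of the subcover that contains $\bm v$. With $w_0^\circ=0$, summation by parts gives
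\[
R(\bm y)\le\langle\bm w^\circ,\bm y\rangle=\sum_{i=0}^{k}(w^\circ_{i+1}-w^\circ_i)\sigma_i(\bm y)\le\langle\bm w^\circ,\bm x\rangle\le(1+\eps)R(\bm x).
\]
Thus $\rho_k(R)\le1+\eps$.

(b) For $K>k$ and $t>0$, take
\begin{equation}\label{test}
\bm x=t\bm 1_K,\qquad \bm y=\frac{(K-k)t}{r}\bm 1_r .
\end{equation}
Then $\sigma_j(\bm y)\le(K-k)t\le\sigma_j(\bm x)$ for $j\le k$. The value $R(\bm y)=(K-k)tR(\bm 1_r)/r$ is unbounded in $r$, so $\rho_k(R)=\infty$ for every $k$.

(c) The function $\phi$ is positive on $(0,\infty)$, and $\phi(t)/t$ is nonincreasing. Hence $\phi_\infty\|\bm z\|_1\le R(\bm z)\le\phi_0\|\bm z\|_1$, which gives $\rho_k(R)\le\phi_0/\phi_\infty$. For the vectors in \eqref{test},
\[
\lim_{r\to\infty}\frac{R(\bm y)}{R(\bm x)}=\Big(1-\frac kK\Big)\frac{\phi_0\,t}{\phi(t)} .
\]
Letting $K$ and $t$ tend to infinity gives the reverse inequality.
\end{proof}

\section{Conclusions}\label{s7}

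The global minimum of the $\ell_1-\alpha\ell_2$ Dantzig selector can be approximated to any fixed accuracy in polynomial time, however coherent the matrix is. Under SETH the optimal exponent is $\alpha^2(1+\eps)^4/(16\eps^2)+O(1)$. Under ETH the approximation threshold of every efficiently computable concave penalty is $\rho(R)$. In particular, the two nonconvex selectors compared in \cite{GL} lie at opposite extremes: $\ell_1-\alpha\ell_2$ admits every factor above $1$, while $\ell_p$ admits no constant factor.

The lower bounds are conditional and concern worst-case inputs with exact feasibility. They make no claim about random matrices. The algorithms apply equally when $\eta=0$, but there we have determined only the order of the exponent for $\ell_1-\alpha\ell_2$. Whether $\rho(R)$ remains the exact threshold for every penalty under equality constraints is left open.

\end{document}
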